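\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\yo}{y^{\circ}}
\newcommand{\dbl}{d_{\mathrm{BL}}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\se}{\mathrm{se}}
\newcommand{\ii}{\mathrm{i}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{alemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{procedure}{Procedure}
\newtheorem{assumption}{Assumption}

\title{The joint distribution of ANOVA and ANCOVA\\ in group sequential trials with many covariates}
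\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bannick, Heltshe and Simon derived the joint limit law of the ANOVA and ANCOVA estimators across the stages of a trial with a fixed number of covariates. We extend their theorem to covariate dimensions proportional to the sample size $n$, with no model for the outcome. We consider two arms and simple, balanced randomization. We assume uniformly integrable squared outcomes, residual degrees of freedom of order $n$, and a Lindeberg condition on leave-one-out errors. If the mean treatment effect varies with the covariates, we also need a tail condition on that effect and a leverage condition, whose threshold $n^{-1/2}$ is sharp. ANCOVA is then centered at a leverage-weighted effect. If the mean effect does not vary, the $t$-statistics are approximated by a standardized Brownian sheet, however many interim analyses are made. In that case, for a fixed number of analyses, we determine all possible limiting correlation matrices and construct boundaries with asymptotically exact type I error.
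\end{abstract}

\section{Introduction}

Stopping boundaries for a group sequential trial are computed from the joint distribution of its test statistics. Bannick, Heltshe and Simon \cite{BHS} found this distribution for the ``hybrid design'', in which interim analyses use analysis of variance (ANOVA) and the final analysis uses analysis of covariance (ANCOVA). Their main theorem says that the stacked estimators are asymptotically Gaussian. The covariance is the Kronecker product of a matrix that describes the stages and a matrix that describes the two methods. No outcome model is needed, but the number $p$ of covariates is fixed as the sample size $n$ grows.

\paragraph{Many covariates} A fixed $p$ is a poor description of a trial that adjusts for many small sites or a long list of baseline measurements, especially at its first interim analysis. We ask what the joint distribution becomes when $p/n$ does not vanish.

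The sequential literature gives an exact answer for repeated ANCOVA in the normal linear model \cite{JT97}. Van Lancker, Betz and Rosenblum \cite{VBR} treat general sequences of asymptotically linear estimators; see also \cite{TD}. Other work gives finite-sample approximations for group sequential quasi-likelihood estimators \cite{AB} and anytime-valid regression adjustment in fixed dimension \cite{Lindon}. When $p$ is proportional to $n$, however, ANCOVA typically contains a quadratic term as large as its linear term, and it is no longer asymptotically linear.

The results on many covariates that are closest to ours concern a single analysis. Cattaneo, Jansson and Newey \cite{CJN} allow proportional dimension in an approximately linear model. Jiang, Li, Miao and Zhang \cite{JLMZ} obtain the joint law of an unadjusted and an interacted regression estimator, and they allow covariate-adaptive randomization. In proportional dimension they require a linear approximation with mean squared error $o(1/n)$, all leverages bounded away from one, and convergence of certain random variance terms. Without an outcome model, attention has turned to bias-corrected estimators \cite{LD,CMO,LYW,Zhao}. Among these, Lu, Yang and Wang \cite{LYW} reach proportional dimension for a fixed finite population. Kelley and Wager \cite{KW} study ordinary ANCOVA to second order with $p$ fixed.

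We derive the joint law of the ordinary estimators under the moment and leverage conditions of Section~\ref{sec:prelim}, which permit both proportional dimension and a misspecified regression (Theorem~\ref{thm:main}). The theorem of \cite{BHS} is a special case. To our knowledge Theorem~\ref{thm:main} is new even for one stage. When the conditional mean effect is constant, we also remove the restriction to a fixed number of stages (Theorem~\ref{thm:sheet}). In this case the single correlation parameter of \cite{BHS} is replaced by a nondecreasing sequence, which is estimated by ratios of residual sums of squares. One consequence is that classical boundaries can fail even if ANCOVA is used at every stage.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation} Limits are taken as $n\to\infty$, and we suppress the index $n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\wedge$, $\vee$ for minimum and maximum. For random vectors of equal length, $\dbl(U,V)$ is the supremum of $|\E f(U)-\E f(V)|$ over functions $|f|\le1$ that are $1$-Lipschitz in the maximum norm.

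\subsection{Review of group sequential designs}

\begin{assumption}[Schedule of Analyses]\label{as:stages}
Stage $k$ uses the first $n_k$ participants, where $cn\le n_1<\dots<n_K\le n$ are deterministic.
\end{assumption}
We put $t_k=(n_k-1)/n$. Subtracting one makes several identities exact.

\begin{assumption}[Data Generation]\label{as:data}
The triples $(y_i,a_i,x_i)$, $i\le n$, are independent copies of $(Y,A,X)\in\mathbb R\times\{-1,1\}\times\mathbb R^p$. Their law $P$ and the dimension $p$ may depend on $n$. The assignment $A$ is uniform on $\{-1,1\}$ and independent of $X$. The variables $Y^2$ are uniformly integrable over $n$.
\end{assumption}
Define
\[
\mu(X)=\E[Y\mid X],\qquad \tau(X)=\E[AY\mid X],\qquad \epsilon=Y-\mu(X)-A\tau(X),\qquad Y^\circ=\mu(X)+\epsilon .
\]
Then $\E[\epsilon\mid X,A]=0$, and all four variables have uniformly integrable squares. The average treatment effect is $2\Delta^*$, where $\Delta^*=\E\tau(X)$. We say that the \emph{effect is constant} if $\tau(X)=\Delta^*$ almost surely. This restricts conditional means only; the error law may still depend on both $X$ and $A$. We write $a,y,\yo,\mu,\tau,\epsilon$ for the corresponding vectors in $\mathbb R^n$, and $\X=(x_1,\dots,x_n)$.

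\subsection{Review of covariate adjustment}

An \emph{analysis} is a pair $\ell=(k,0)$, for ANOVA at stage $k$, or $\ell=(k,\mathrm C)$, for ANCOVA at stage $k$. We put $t_\ell=t_k$. Let $w_i=1$ for ANOVA and $w_i=(1,x_i^T)^T$ for ANCOVA. Let $M_\ell$ be the orthogonal projection of $\mathbb R^n$ onto
\begin{equation}\label{eq:space}
\Big\{z:\ z_i=0\text{ for }i>n_k,\quad \sum_i z_iw_i=0\Big\}.
\end{equation}
This is the usual residual projection, padded with zeros. The regressors need not have full rank.

\begin{definition}[Estimators and Their Centers]
The least squares coefficient of treatment in analysis $\ell$, and its center, are
\[
\hat\Delta_\ell=\frac{a^TM_\ell y}{a^TM_\ell a},\qquad
\delta_\ell=\frac{\E[(M_\ell)_{11}\tau_1]}{\E[(M_\ell)_{11}]}.
\]
We also put $\nu_\ell=\E[\tr M_\ell]/n$ and $s_\ell^2=\E\|M_\ell\yo\|^2/(nt_\ell)$. A statistic whose denominator vanishes is defined arbitrarily.
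\end{definition}
We have $\delta_\ell=\Delta^*$ for ANOVA, and also for ANCOVA if the effect is constant. Otherwise ANCOVA gives less weight to participants with high leverage. Leverage bias of this kind is well known \cite{LD}.

For a given $M=M_\ell$ with columns $M_{\cdot i}$, let
\[
e_i=(M\mu)_i/M_{ii},\qquad v_i=M_{\cdot i}/\sqrt{M_{ii}},
\]
with $e_i=0$ and $v_i=0$ if $M_{ii}=0$. For $i\le n_k$, the leverage of participant $i$ is $1-M_{ii}$. If $M_{ii}>0$, then $e_i$ is the leave-one-out error in the regression of $\mu$ on the $w_j$.

\begin{assumption}[Degrees of Freedom and Lindeberg Condition]\label{as:lind}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\min_\ell\nu_\ell\ge c$.
\item For every $\theta>0$, $\max_\ell\E[M_{11}e_1^2\,\ind\{|e_1|>\theta\sqrt n\}]\to0$.
\end{enumerate}
\end{assumption}
Part (i) holds if $p\le(1-c)n_1$. Part (ii) holds if the $e_1^2$ are uniformly integrable. In particular, the errors $e_1$ need not be small. The next assumption is used only when the effect is not constant.

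\begin{assumption}[Leverage and Effect Tails]\label{as:lev}
For each analysis:
\begin{enumerate}[label=(\roman*)]
\item $P(0<M_{11}\le b/\sqrt n)\to0$ for every $b>0$.
\item $\lim_{B\to\infty}\limsup_n\E\sum_j (v_1)_j^2\,\tau_j^2\,\ind\{|\tau_j|>B\}=0$.
\end{enumerate}
\end{assumption}
Part (i) concerns a typical participant, rather than the largest leverage. It allows leverages exactly equal to one, such as those at sites with one participant. Part (ii) is automatic if $\tau$ is uniformly bounded.

\begin{lemma}[Sufficient Conditions]\label{lem:scope}
Under Assumptions~\ref{as:stages} and~\ref{as:data}, Assumptions~\ref{as:lind}(ii) and~\ref{as:lev} always hold for the ANOVA analyses. They hold for the ANCOVA analyses in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $P$ does not depend on $n$, and $\E\|X\|^2<\infty$.
\item $X$ consists of the indicators of one factor, with any number of levels and any level probabilities.
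\item $\E Y^4\le C$ and, after an invertible linear transformation, $\E w_1w_1^T=I$ and $\E(u^Tw_1)^4\le C\|u\|^4$ for all $u$. In addition, $\lambda_{\min}(\sum_{i=2}^{n_1}w_iw_i^T)\ge cn$ with probability $1-o(n^{-2})$.
\end{enumerate}
The eigenvalue condition in (c) holds for nondegenerate Gaussian covariates if $p\le(1-c)n_1$. It follows from the moment conditions in (c) if $p\le c_0n_1$, where $c_0>0$ depends only on $C$.
\end{lemma}

\section{Proposed Methods for Trials with Many Covariates}

We first give the joint law of the estimators and of the test statistics. We then use it to construct boundaries and confidence intervals. Proofs are in the appendices.

\subsection{Joint distribution across stages}

Let $D_\ell=\diag(\tau_i-\delta_\ell)$ and
\begin{equation}\label{eq:gamma}
\Gamma_{\ell\ell'}=\frac1n\E\sum_{i\ne j}(M_\ell)_{ij}(M_{\ell'})_{ij}(\tau_j-\delta_\ell)(\tau_i+\tau_j-2\delta_{\ell'})
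+\frac1n\Cov\big(\tr M_\ell D_\ell,\ \tr M_{\ell'}D_{\ell'}\big).
\end{equation}
This is the covariance matrix of the variables $a^TM_\ell D_\ell a/\sqrt n$. It vanishes if the effect is constant.

\begin{theorem}[Joint Distribution of the Estimators]\label{thm:main}
Let $K$ be fixed and let Assumptions~\ref{as:stages}--\ref{as:lind} hold. Suppose that the effect is constant or that Assumption~\ref{as:lev} holds. Then the vector of all $2K$ estimators satisfies
\[
\dbl\big(\sqrt n(\hat\Delta-\delta),\ \mathcal N(0,\Sigma)\big)\to0,
\qquad
\Sigma_{\ell\ell'}=\frac{(t_\ell\wedge t_{\ell'})(s_\ell^2\wedge s_{\ell'}^2)+\Gamma_{\ell\ell'}}{\nu_\ell\nu_{\ell'}} .
\]
The matrices $\Sigma$ are bounded, and $s_{1,\mathrm C}^2\le\dots\le s_{K,\mathrm C}^2\le\Var Y^\circ=s_{k,0}^2$ for every $k$.
\end{theorem}

No convergence of sample covariances or of conditional variances is assumed. The main difficulty is the term $\tr M_\ell D_\ell$, a weighted sum of leverages that depends nonlinearly on all the covariates. Lemma~\ref{lem:T} shows that it is asymptotically Gaussian under Assumption~\ref{as:lev}.

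\begin{corollary}[Fixed Dimension]\label{cor:fixed}
Let Assumptions~\ref{as:stages} and~\ref{as:data} hold with $K$ and $P$ fixed and $\E\|X\|^2<\infty$. Then Theorem~\ref{thm:main} applies, $\delta_\ell=\Delta^*+o(n^{-1/2})$, and the block of $\Sigma$ for stages $j,k$ is
\[
\frac1{t_j\vee t_k}\begin{pmatrix}\tilde\sigma^2&\sigma^2\\ \sigma^2&\sigma^2\end{pmatrix}+o(1).
\]
Here $\tilde\sigma^2$ and $\sigma^2$ are the residual variances in the population regressions of $Y$ on $(1,A)$ and on $(1,A,X)$.
\end{corollary}
This is Theorem~1 of \cite{BHS}, whose proof also uses second moments of $X$.

\begin{definition}[Test Statistics]
Let $\RSS_\ell=\|M_\ell(y-\hat\Delta_\ell a)\|^2$ be the residual sum of squares. Put
\[
\se_\ell^2=\frac{\RSS_\ell}{(\tr M_\ell-1)\,a^TM_\ell a},\qquad
Z_\ell=\frac{\hat\Delta_\ell-\Delta^*}{\se_\ell},\qquad
\rho_k=\frac{s_{k,\mathrm C}}{s_{k,0}},\qquad
\hat\rho_k=\Big(\frac{\RSS_{k,\mathrm C}}{\RSS_{k,0}}\Big)^{1/2}.
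\]
\end{definition}
When $\Delta^*=0$, $Z_\ell$ is the ordinary $t$-statistic. Let $W$ be a Brownian sheet, that is, a continuous centered Gaussian field on $[0,1]^2$ with $\Cov(W(t,r),W(t',r'))=(t\wedge t')(r\wedge r')$.

\begin{theorem}[Test Statistics at Any Number of Stages]\label{thm:sheet}
Let Assumptions~\ref{as:stages}--\ref{as:lind} hold, where $K$ may depend arbitrarily on $n$. Suppose that the effect is constant and that $s_{1,\mathrm C}\ge c$. Then $\rho_1\le\dots\le\rho_K\le1$, $\max_k|\hat\rho_k-\rho_k|\to0$ in probability, and
\[
\dbl\left(\big(Z_{k,0},Z_{k,\mathrm C}\big)_{k\le K},\
\Big(\frac{W(t_k,1)}{\sqrt{t_k}},\frac{W(t_k,\rho_k^2)}{\rho_k\sqrt{t_k}}\Big)_{k\le K}\right)\to0 .
\]
\end{theorem}
The theorem allows an analysis after every participant from $n_1$ onward. For $j\le k$, the approximating correlations between $(Z_{j,0},Z_{j,\mathrm C})$ and $(Z_{k,0},Z_{k,\mathrm C})$ are
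\begin{equation}\label{eq:corr}
\sqrt{\frac{t_j}{t_k}}\begin{pmatrix}1&\rho_k\\ \rho_j&\rho_j/\rho_k\end{pmatrix}.
\end{equation}
These have the Kronecker form of \cite{BHS} exactly when $\rho_1=\dots=\rho_K$. The correlation between two ANCOVA statistics is consistently estimated by $(\RSS_{j,\mathrm C}/\RSS_{k,\mathrm C})^{1/2}$. Thus the residual sum of squares takes over the role of information time.

\subsection{Interim monitoring and confidence intervals}

We combine \eqref{eq:corr} with error spending \cite{LanD} and repeated confidence intervals \cite{JT89}.

\begin{procedure}[Boundaries from Residual Sums of Squares]\label{proc}
Before the trial, choose one analysis $\ell(k)\in\{(k,0),(k,\mathrm C)\}$ for each stage, and fix $\alpha_k>0$ with $\sum_k\alpha_k=\alpha<1$. At stage $k$:
\begin{enumerate}
\item Put $\hat r_k=1$ if ANOVA is used and $\hat r_k=\hat\rho_k$ if ANCOVA is used.
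\item Let $(U_1,\dots,U_k)$ be centered Gaussian with $\Cov(U_i,U_j)=\sqrt{t_i/t_j}\,(\hat r_i\wedge\hat r_j)/(\hat r_i\vee\hat r_j)$ for $i\le j$. Solve
$P(|U_j|<\hat u_j\text{ for all }j<k,\ |U_k|\ge\hat u_k)=\alpha_k$ for $\hat u_k$.
\item Report the interval $\hat\Delta_{\ell(k)}\pm\hat u_k\,\se_{\ell(k)}$. Stop and reject if it excludes zero.
\end{enumerate}
\end{procedure}

\begin{corollary}[Asymptotically Exact Boundaries]\label{cor:bound}
Let the conditions of Theorem~\ref{thm:sheet} hold with $K$ fixed and $t_{k+1}-t_k\ge c$. The probability that all $K$ intervals in Procedure~\ref{proc} contain $\Delta^*$ tends to $1-\alpha$. In particular, the type I error under the null hypothesis $\tau(X)=0$ tends to $\alpha$.
\end{corollary}

Covariates are needed only at the stages that use ANCOVA. For the hybrid design, the correlation matrix in Procedure~\ref{proc} is that of \cite{BHS} with $\rho=\hat\rho_K$. Their boundaries therefore extend to many covariates after two changes. First, $\rho$ can no longer be read as the ratio of the two standard errors, since that ratio is asymptotic to $\rho_Kt_K/\nu_{K,\mathrm C}$. Second, their ANCOVA statistic omits the degrees of freedom correction and is asymptotic to $(t_k/\nu_{k,\mathrm C})Z_{k,\mathrm C}$, so it must be replaced by $Z_{k,\mathrm C}$. For a full-rank design with $p=n_K/2$, both discrepancies are factors of two at the last stage.

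\section{Results}

We examine the limits of the theorems through examples that can be solved exactly.

\subsection{Sharpness of the conditions}

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $K=1$ and $n_1=n$, and let $\hat\Delta$ be the ANCOVA estimator. Let $Z,Z'$ be independent standard Gaussian variables.
\begin{enumerate}[label=(\alph*)]
\item There are laws with $p=\lfloor n/2\rfloor$ that satisfy Assumptions~\ref{as:stages}--\ref{as:lind} and~\ref{as:lev}(ii), and have $P(0<M_{11}\le\eta_n)\to0$ for every $\eta_n=o(n^{-1/2})$, but for which $\sqrt n\hat\Delta\Rightarrow (Z\vee0)+\sqrt2Z'$.
\item For every sequence $2\le p\le n/4$ there are laws that satisfy Assumptions~\ref{as:stages}--\ref{as:lev}, with $0\le\tau\le1$ and
\[
\delta-\Delta^*=-\frac{p-1}{2(n-p-1)}+o(1/n).
\]
\item There are laws with $p=1$, $|Y|\le1$ and $\tau=0$ that satisfy Assumptions~\ref{as:stages}, \ref{as:data} and~\ref{as:lind}(i), for which the law of $\sqrt n\hat\Delta$ tends to a mixture of mass $e^{-1}$ at zero and mass $1-e^{-1}$ on $\mathcal N(0,1)$.
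\end{enumerate}
\end{proposition}
The limits in (a) and (c) are not Gaussian. Thus the scale $n^{-1/2}$ in Assumption~\ref{as:lev}(i) cannot be replaced by any smaller order, and Assumption~\ref{as:lind}(ii) cannot be dropped. Part (b) shows that $\delta$ cannot in general be replaced by $\Delta^*$ once $p$ is of order $\sqrt n$ or larger.

\subsection{Attainable correlations and type I error of classical boundaries}

\begin{proposition}[Every Nondecreasing Sequence Occurs]\label{prop:all}
Fix $K$, and suppose that the $t_k$ converge to distinct positive limits. Fix $\kappa>0$ and $0<r_1\le\dots\le r_K\le1$. There are laws satisfying the conditions of Theorem~\ref{thm:sheet}, with $A$ independent of $(Y,X)$ and $p\le\kappa n$, such that $\rho_k\to r_k$ for each $k$.
\end{proposition}
Under the conditions of Theorem~\ref{thm:sheet}, the possible limiting correlation matrices for such a schedule are therefore exactly those in \eqref{eq:corr} with $0<\rho_1\le\dots\le\rho_K\le1$.

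Now suppose that ANCOVA is used at every stage with fixed critical values $u_k$. By \v Sid\'ak's inequality \cite{Sidak}, a centered Gaussian vector satisfies $P(|U_k|<u_k\text{ for all }k)\ge\prod_kP(|U_k|<u_k)$. The limiting type I error is thus at most $1-\prod_k\{2\Phi(u_k)-1\}$. Taking every ratio $r_k/r_{k+1}$ small in Proposition~\ref{prop:all} shows that this bound is the exact supremum. For Pocock's boundary \cite{Pocock} with five equally spaced stages and nominal level $0.05$, we have $u_k=2.413$, and the supremum is about $0.077$.

\section{Conclusions}

Under the stated conditions, ANOVA and ANCOVA remain jointly asymptotically Gaussian across stages when the number of covariates is proportional to the sample size and the regression is misspecified. Their covariance need not be a Kronecker product. To test the hypothesis of no conditional mean effect, it suffices to use ordinary $t$-statistics with correlations computed from residual sums of squares.

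Two limitations remain. If the effect varies with the covariates, Theorem~\ref{thm:main} gives the joint law, but we have not given an estimator of $\Gamma$. Moreover, Proposition~\ref{prop:sharp}(b) shows that inference on the average effect may then require a bias-corrected estimator, such as those in \cite{LYW,Zhao}. Our proofs also use simple, balanced randomization. Unequal allocation and covariate-adaptive randomization are not covered.

\appendix

\section{Review Material: Projections and Probability Bounds}

We use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Efron--Stein inequality} \cite[Theorem 3.1]{BLM}. If $f$ is a square integrable function of independent variables and $f_i$ does not depend on the $i$th variable, then $\Var f\le\sum_i\E(f-f_i)^2$. One may obtain $f_i$ by replacing that variable with an independent copy.
\item \emph{Martingale central limit theorem.} Let $\xi_1,\dots,\xi_n$ be martingale differences and $V=\sum_i\E[\xi_i^2\mid\mathcal F_{i-1}]$. If $\E V=O(n)$, $\Var V=o(n^2)$ and $\sum_i\E\xi_i^4=o(n^2)$, then
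\[
\E\exp\Big(\ii\sum_i\xi_i/\sqrt n\Big)-\exp\{-\E V/(2n)\}\to0.
\]
This follows from \cite[Corollary 3.1]{HH} along subsequences on which $\E V/n$ converges.
\item \emph{Moment bounds.} If $\zeta$ consists of independent, centered, uniformly bounded blocks of fixed length, then $\E(u^T\zeta)^4\le C\|u\|^4$ and $\Var(\zeta^TF\zeta)\le C\|F\|_F^2$. Both follow by expanding the products.
\end{enumerate}
We also use the fact that $\sum_i|F_{ii}|$ is at most the nuclear norm of $F$. The next lemma is the algebra behind recursive residuals \cite{BDE}.

\begin{alemma}[Nesting and Deletion]\label{lem:del}
Write $P_k=M_{k,0}$ and $M_k=M_{k,\mathrm C}$. For $j\le k$, we have $P_jP_k=P_j$ and $M_jM_k=M_jP_k=M_j$. For any analysis, $M-v_iv_i^T$ does not depend on $x_i$, and its $i$th row and column are zero. Hence replacing $x_i$ changes $M$ by at most $2$ in nuclear norm.
\end{alemma}
\begin{proof}
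The product identities follow from inclusions among the spaces \eqref{eq:space}. For $z$ in the range of $M$ we have $z_i=z^TM_{\cdot i}$, and $\|M_{\cdot i}\|^2=M_{ii}$. So $M-v_iv_i^T$ projects onto the subspace of \eqref{eq:space} on which $z_i=0$. This remains true if $M_{ii}=0$. That subspace does not involve $x_i$.
\end{proof}

\begin{alemma}[Conditional Moments]\label{lem:mom}
Let $N,N',F,F'$ be matrices determined by $\X$, with $N$ and $N'$ symmetric. Given $\X$, the variable $a^TN\yo$ is centered and uncorrelated with $a^TFa$. Also,
\begin{align*}
\E[(a^TN\yo)(a^TN'\yo)\mid\X]&=\mu^TNN'\mu+\sum_i(NN')_{ii}\E[\epsilon_i^2\mid x_i]=\E[(N\yo)^TN'\yo\mid\X],\\
\Cov(a^TFa,a^TF'a\mid\X)&=\sum_{i\ne j}F_{ij}(F'_{ij}+F'_{ji}).
\end{align*}
\end{alemma}
\begin{proof}
Given $(\X,a)$, the $\epsilon_i$ are independent and centered. Their only contribution to these moments is therefore $\sum_i(Na)_i(N'a)_i\E[\epsilon_i^2\mid x_i,a_i]$. The difference $\E[\epsilon_i^2\mid x_i,a_i]-\E[\epsilon_i^2\mid x_i]$ is odd in $a$. The product $(Na)_i(N'a)_i$ is even in $a$ and has conditional mean $(NN')_{ii}$. This gives the stated contribution. Likewise, $a^TN\mu$ is odd and $a^TFa$ is even. The remaining terms follow from the orthonormality of the $a_i$ and of the products $a_ia_j$, $i<j$.
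\end{proof}

\section{The Joint Distribution}

Assumptions~\ref{as:stages}--\ref{as:lind} hold throughout this appendix. Define the scores
\[
S_\ell=a^TM_\ell(y-\delta_\ell a)=a^TM_\ell\yo+a^TM_\ell D_\ell a,
\qquad\text{so that}\qquad \hat\Delta_\ell-\delta_\ell=S_\ell/(a^TM_\ell a).
\]
By Assumption~\ref{as:lind}(i), $|\delta_\ell|\le C$. By exchangeability, $\E S_\ell=\E\tr M_\ell D_\ell=0$.

\subsection{Covariance and concentration}

\begin{alemma}[Exact Covariance]\label{lem:cov}
We have $n^{-1}\Cov(S_\ell,S_{\ell'})=(t_\ell\wedge t_{\ell'})(s_\ell^2\wedge s_{\ell'}^2)+\Gamma_{\ell\ell'}$, and the $s_\ell$ are ordered as in Theorem~\ref{thm:main}.
\end{alemma}
\begin{proof}
Lemma~\ref{lem:mom} gives $\Cov(S_\ell,S_{\ell'})=\E[(M_\ell\yo)^TM_{\ell'}\yo]+n\Gamma_{\ell\ell'}$. Let $j\le k$ and $u,u'\in\{\yo,M_k\yo\}$. The pairs $(u_i,u_i')$, $i\le n_k$, are exchangeable, so
\begin{equation}\label{eq:exch}
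\E[u^TP_ju']=(n_j-1)\E[u_1u_1'-u_1u_2']=(t_j/t_k)\E[u^TP_ku'].
\end{equation}
Taking $u=u'=\yo$ gives $s_{k,0}^2=\Var Y^\circ$. Since $M_kP_k=M_k$, we have $s_{k,\mathrm C}\le s_{k,0}$. Taking $u=u'=M_k\yo$ and using $M_j=M_jP_jM_k$ gives
\[
nt_js_{j,\mathrm C}^2\le\E\|P_jM_k\yo\|^2=nt_js_{k,\mathrm C}^2 .
\]
Taking $u=\yo$ and $u'=M_k\yo$ gives $\E[(P_j\yo)^TM_k\yo]=nt_js_{k,\mathrm C}^2$. The other three combinations of methods follow directly from Lemma~\ref{lem:del}.
\end{proof}

Consider a fixed number of analyses and fixed real coefficients $c_\ell$. Constants may depend on these coefficients. Put $N=\sum_\ell c_\ell M_\ell$ and $r=N\mu$. For $B\ge1$ define
\[
\epsilon^B=\epsilon\ind\{|\epsilon|\le B\}-\E[\epsilon\ind\{|\epsilon|\le B\}\mid X,A],\qquad
D_\ell^B=\diag(\tau_i\ind\{|\tau_i|\le B\}-\delta_\ell).
\]
By uniform integrability, $\omega_B:=\sup_n\E[\epsilon^2\ind\{|\epsilon|>B\}+\tau(X)^2\ind\{|\tau(X)|>B\}]$ tends to zero as $B\to\infty$. Constants that depend on $B$ are written $C_B$.

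\begin{alemma}[Concentration]\label{lem:conc}
We have $\max_i|r_i|=o_P(\sqrt n)$. Each of
\[
\|r\|^2,\qquad \tr M_\ell,\qquad a^TM_\ell a,\qquad \|M_\ell\yo\|^2
\]
differs from its expectation by $o(n)$ in $L^1$. For the last three, this is uniform in $\ell$ even if $K$ grows.
\end{alemma}
\begin{proof}
We have $|(M\mu)_i|\le|e_i|$ and $(M\mu)_i^2\le M_{ii}e_i^2$. Assumption~\ref{as:lind}(ii) thus gives
$\E\sum_i(M\mu)_i^2\ind\{|(M\mu)_i|>\theta\sqrt n\}=o(n)$, which proves the first claim.

Let $u_i=\sum_\ell c_\ell e_{\ell i}(M_\ell)_{\cdot i}$. By Lemma~\ref{lem:del}, $r-u_i$ does not depend on $x_i$. Write $u_i=u_i'+u_i''$, where $u_i'$ collects the terms with $|e_{\ell i}|\le\theta\sqrt n$. Then
\[
\sum_i\E\|u_i''\|^2=o(n),\qquad
\sum_i(r^Tu_i')^2\le C\theta^2n\|r\|^2,\qquad
\sum_i\|u_i'\|^4\le C\theta^2n\|\mu\|^2 .
\]
The first bound is Assumption~\ref{as:lind}(ii). The second uses $\|M_\ell r\|\le\|r\|$. The third uses $M_{ii}^2e_i^4=(M\mu)_i^2e_i^2$. The function $h(z)=(n+\|z\|^2)^{1/2}$ is $1$-Lipschitz, and so
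\[
|h(r)-h(r-u_i)|\le\|u_i''\|+\frac{2|r^Tu_i'|+\|u_i'\|^2}{h(r)} .
\]
By (F1), $\Var h(r)\le C\theta^2n+o(n)$. As $\theta$ is arbitrary, $\Var h(r)=o(n)$. Since $\E h(r)^2=O(n)$, the Cauchy--Schwarz inequality gives $\E|h(r)^2-\{\E h(r)\}^2|=o(n)$. This proves the claim for $\|r\|^2$.

Lemma~\ref{lem:del} and (F1) give $\Var(\tr M_\ell)=O(n)$. Given $\X$, the form $a^TM_\ell a$ has mean $\tr M_\ell$ and variance at most $2n$.

Finally, replacing $\epsilon$ by $\epsilon^B$ changes $\|M_\ell\yo\|^2$ by at most $Cn\sqrt{\omega_B}$ in $L^1$. By (F3), $\|M_\ell(\mu+\epsilon^B)\|^2$ has conditional variance at most $C_B(\|\mu\|^2+n)$ given $\X$. Its conditional mean is $\|M_\ell\mu\|^2+\tr M_\ell\Lambda$, where $\Lambda=\diag(\E[(\epsilon_i^B)^2\mid x_i])$. The first term has been treated. The second has variance at most $C_Bn$ by Lemma~\ref{lem:del} and (F1). Let $n\to\infty$ and then $B\to\infty$. The argument applies along any sequence of analyses, which gives uniformity.
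\end{proof}

\subsection{Asymptotic normality of the estimators}

Write $\sum_\ell c_\ell S_\ell=T+Q$, where
\[
F=\sum_\ell c_\ell M_\ell D_\ell,\qquad T=\tr F,\qquad Q=a^TN\yo+a^TFa-\tr F .
\]
Thus $T$ is a centered function of $\X$, and $\E[Q\mid\X]=0$. We treat $T$ by a martingale decomposition with rank-one updates, as in random matrix theory \cite{BS}. The general idea of proving normality by controlling second differences appears in \cite{Chat}. Here we regularize the first differences, so that their total sensitivity to any one observation has a deterministic bound.

\begin{alemma}[The Leverage Term]\label{lem:T}
Let Assumption~\ref{as:lev} hold. For each $B$ there is a centered function $T^B$ of $\X$ such that $\Var T^B\le C_Bn$,
\[
\E e^{\ii T^B/\sqrt n}-e^{-\Var T^B/(2n)}\to0,\qquad\text{and}\qquad
\lim_{B\to\infty}\limsup_n n^{-1}\E(T-T^B)^2=0 .
\]
\end{alemma}
\begin{proof}
Let $\mathcal F_i=\sigma(x_1,\dots,x_i)$ and $\E_i=\E[\,\cdot\mid\mathcal F_i]$. Put $g_i=\sum_\ell c_\ell v_{\ell i}^TD_\ell v_{\ell i}$. By Lemma~\ref{lem:del}, $T-g_i$ does not depend on $x_i$. Hence $T=\sum_i(\E_i-\E_{i-1})g_i$.

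By Assumption~\ref{as:lev}(i), there are $b_n\to\infty$ with $P(0<M_{11}\le b_n/\sqrt n)\to0$ for each analysis. Put $\eta=(b_n/n)^{1/2}$ and
\[
G_i=\sum_\ell c_\ell\frac{(M_\ell D_\ell^BM_\ell)_{ii}}{(M_\ell)_{ii}+\eta},\qquad
T^B=\sum_i(\E_i-\E_{i-1})G_i .
\]
Since $(MD^BM)_{ii}=M_{ii}\,v_i^TD^Bv_i$, we have $|G_i|\le C_B$. The contribution of one analysis to $g_i-G_i$ is $c_\ell$ times
\[
v_i^T(D-D^B)v_i+\frac{\eta}{M_{ii}+\eta}\,v_i^TD^Bv_i .
\]
By Jensen's inequality, the square of the first term is at most $\sum_j(v_i)_j^2\tau_j^2\ind\{|\tau_j|>B\}$. The second term is bounded by $C_B$. It vanishes if $M_{ii}=0$, and is at most $C_Bb_n^{-1/2}$ in absolute value if $M_{ii}>b_n/\sqrt n$. Orthogonality of martingale differences gives $\E(T-T^B)^2\le\sum_i\E(g_i-G_i)^2$. The approximation claim now follows from exchangeability and Assumption~\ref{as:lev}(ii).

The martingale $T^B$ has bounded differences. By (F2), it remains to show that $\Var V=o(n^2)$, where $V=\sum_i\Var(\E_iG_i\mid\mathcal F_{i-1})$. Replace $x_j$ by an independent copy $x_j'$, and mark the resulting quantities with primes. For one analysis, put $R=MD^BM$. By Lemma~\ref{lem:del}, both $M-M'$ and $R-R'$ have nuclear norm at most $C_B$. Since $|R'_{ii}|\le C_BM'_{ii}$,
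\[
\left|\frac{R_{ii}}{M_{ii}+\eta}-\frac{R'_{ii}}{M'_{ii}+\eta}\right|
\le\frac{|R_{ii}-R'_{ii}|+C_B|M_{ii}-M'_{ii}|}{\eta}.
\]
Summing over $i$ and $\ell$ gives the deterministic bound
\begin{equation}\label{eq:key}
\sum_i|G_i-G_i'|\le\beta:=C_B/\eta .
\end{equation}
The terms of $V$ with $i\le j$ do not involve $x_j$. For $i>j$, boundedness of $G_i$ shows that the $i$th term changes by at most $C_BH_i$, where $H_i=\E[|G_i-G_i'|\mid\mathcal F_{i-1},x_j']$. The conditioning $\sigma$-fields increase with $i$. The tower property and \eqref{eq:key} therefore give
\[
\E\Big(\sum_{i>j}H_i\Big)^2\le2\E\sum_{i>j}H_i\sum_{m\ge i}H_m
=2\E\sum_{i>j}H_i\sum_{m\ge i}|G_m-G_m'|\le2\beta\,\E\sum_{i>j}H_i\le2\beta^2 .
\]
By (F1), $\Var V\le C_Bn/\eta^2=C_Bn^2/b_n=o(n^2)$.
\end{proof}

The term $Q$ is a sum of linear and quadratic forms. We follow the usual martingale method for such forms \cite{deJong,Chao}. Define $F^B$ and $Q^B$ by substituting $D_\ell^B$ and $\epsilon^B$ for $D_\ell$ and $\epsilon$.

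\begin{alemma}[The Conditional Term]\label{lem:Q}
We have $\E(Q-Q^B)^2\le Cn\omega_B$ and $\Var Q^B\le C_Bn$. For fixed $B$,
\[
\E[e^{\ii Q^B/\sqrt n}\mid\X]-e^{-\Var Q^B/(2n)}\to0\quad\text{in probability.}
\]
\end{alemma}
\begin{proof}
Lemma~\ref{lem:mom} also applies to the errors $\epsilon^B$ and $\epsilon-\epsilon^B$. It gives the first bound, because $\|N\|\le C$ and $\|F-F^B\|_F^2\le C\sum_i\tau_i^2\ind\{|\tau_i|>B\}$. It also gives
\[
\Var(Q^B\mid\X)=\|r\|^2+\tr(N^2\Lambda)+\|F^B\|_F^2+\tr\{(F^B)^2\}-2\sum_i(F^B_{ii})^2 .
\]
The matrices $N,\Lambda,F^B$ have operator norm at most $C_B$. Each changes by at most $C_B$ in nuclear norm when one $x_j$ is replaced. Thus every term after $\|r\|^2$ is at most $C_Bn$ in absolute value and changes by at most $C_B$. By (F1) and Lemma~\ref{lem:conc},
\begin{equation}\label{eq:condvar}
\Var(Q^B\mid\X)=\Var Q^B+o_P(n),\qquad \Var Q^B\le C_Bn .
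\end{equation}

Now condition on $\X$. The vectors $\zeta_i=(a_i,\epsilon_i^B,a_i\epsilon_i^B)^T$ are independent, centered and bounded. We can write $Q^B=\sum_i\zeta_i^T\{b_i+(L\zeta)_i\}$. Here $b_i=(r_i,0,N_{ii})^T$, and $L$ is strictly block lower triangular with
\[
L_{ij}=\begin{pmatrix}F^B_{ij}+F^B_{ji}&N_{ij}&0\\ N_{ij}&0&0\\0&0&0\end{pmatrix},\qquad j<i .
\]
Repeated bisection of the index set writes the strictly lower triangular part of an $n\times n$ matrix as a sum of $\lceil\log_2n\rceil$ matrices. Each consists of submatrices of the original on disjoint rows and columns. Hence $\|L\|\le C_B\log n$.

The summands of $Q^B$ are martingale differences. By (F3) and Lemma~\ref{lem:conc}, their fourth moments sum to at most
\[
C_B\big(\|r\|^2\max_ir_i^2+n\log^4n\big)=o_P(n^2).
\]
Their predictable variation is $(b+L\zeta)^T\Omega(b+L\zeta)$, where $\Omega=\Cov(\zeta\mid\X)$ and $\|\Omega\|\le C_B$. By (F3), its variance is at most $C_B(\|b\|^2\log^2n+n\log^4n)=o_P(n^2)$. Together with \eqref{eq:condvar}, this shows that the conditions of (F2) hold uniformly on sets of $\X$ whose probability tends to one. Applying (F2) along any sequence of points in these sets, and using \eqref{eq:condvar} again, proves the claim.
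\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the effect is constant, then $T=0$ and we take $T^B=0$. Otherwise we take $T^B$ from Lemma~\ref{lem:T}. Since $\E[Q^B\mid\X]=0$, the variables $T^B$ and $Q^B$ are uncorrelated. Conditioning on $\X$ and applying Lemmas~\ref{lem:Q} and~\ref{lem:T} gives
\[
\E e^{\ii(T^B+Q^B)/\sqrt n}-e^{-\Var(T^B+Q^B)/(2n)}\to0 .
\]
The same lemmas show that the $L^2$ distance between $(T+Q)/\sqrt n$ and $(T^B+Q^B)/\sqrt n$ vanishes as $n\to\infty$ and then $B\to\infty$. This distance bounds both the difference of the characteristic functions and the difference of the standard deviations. Hence $\Var(T+Q)=O(n)$, and the display also holds without truncation.

The coefficients $c_\ell$ are arbitrary, so $\Cov(S)/n$ is bounded. On any subsequence along which it converges, $S/\sqrt n$ converges to the centered Gaussian law with the limiting covariance. Lemma~\ref{lem:conc} gives $a^TM_\ell a/n=\nu_\ell+o_P(1)$, and $c\le\nu_\ell\le1$. Every subsequence has a further subsequence along which $\Cov(S)/n$ and all the $\nu_\ell$ converge. Slutsky's theorem and Lemma~\ref{lem:cov} finish the proof.
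\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
We have $\nu_\ell=t_\ell+O(1/n)$, and Lemma~\ref{lem:scope}(a) gives the remaining assumptions. Let $H$ be the hat matrix of an analysis at stage $k$, padded with zeros. Its rank is at most $p+1$. Square integrability gives $\E\max_i\tau_i^2=o(n)$. Therefore
\[
\delta_\ell-\Delta^*=-\frac{\E\sum_iH_{ii}(\tau_i-\Delta^*)}{n\nu_\ell}=o(n^{-1/2}),\qquad
\E(a^THD_\ell a)^2\le\E(\tr HD_\ell)^2+2\E\|HD_\ell\|_F^2=o(n).
\]
Since $a^TM_\ell D_\ell a=\sum_{i\le n_k}(\tau_i-\delta_\ell)-a^THD_\ell a$, we obtain $\Gamma_{\ell\ell'}=(t_\ell\wedge t_{\ell'})\Var\tau(X)+o(1)$. By the law of large numbers and uniform integrability, $s_{k,\mathrm C}^2$ tends to the residual variance of $Y^\circ$ on $(1,X)$. Finally, $Y-\Delta^*A=Y^\circ+A\{\tau(X)-\Delta^*\}$, and the last term is orthogonal to $Y^\circ$, $1$ and $X$. Thus $s_{k,0}^2+\Var\tau(X)=\tilde\sigma^2$ and $s_{k,\mathrm C}^2+\Var\tau(X)\to\sigma^2$.
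\end{proof}

\subsection{Test statistics and interim monitoring}

\begin{proof}[Proof of Theorem~\ref{thm:sheet}]
Here $S_\ell=a^TM_\ell\yo$. Put $s^2=\Var Y^\circ\in[c,C]$. Lemma~\ref{lem:cov} gives the ordering of the $\rho_k$. It also shows that $S/\sqrt n$ has exactly the covariance of the vector $S^W$ with entries $S^W_\ell=sW(t_\ell,s_\ell^2/s^2)$. We first prove that $\dbl(S/\sqrt n,S^W)\to0$.

Realize the errors as $\epsilon_i=\epsilon_i(a_i)$, where the triples $(x_i,\epsilon_i(1),\epsilon_i(-1))$ are i.i.d.\ and independent of $a$. Let $\xi_i$ be further independent random signs, and put
\[
z_i=\mu_i+\xi_i\{|\epsilon_i(1)|+|\epsilon_i(-1)|\}.
\]
The triples $(z_i,a_i,x_i)$ satisfy Assumptions~\ref{as:data} and~\ref{as:lind}, with the same $\mu$ and with zero effect. So Lemma~\ref{lem:conc} applies to $\|M_\ell z\|^2$. The numbers
\[
q_k=t_k+\frac1n\sum_{\ell\in\{(k,0),(k,\mathrm C)\}}\E\big(\|M_\ell\yo\|^2+\|M_\ell z\|^2\big)
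\]
are nondecreasing in $k$ and bounded by $C$. Fix $\theta>0$, and group the stages into blocks according to the value of $\lfloor q_k/\theta\rfloor$. There are at most $C/\theta+1$ blocks. Let $\ell^-$ be the analysis that uses the same method as $\ell$ at the first stage of its block. Define the seminorm
\[
\mathrm{osc}(u)=\max_\ell|a^T(M_\ell-M_{\ell^-})u| .
\]
Conditionally on $(\X,a)$, symmetrization \cite[Lemma 6.3]{LT} bounds $\E\mathrm{osc}(\epsilon)$ by $2\E\mathrm{osc}((\xi_i\epsilon_i)_i)$. By the contraction principle \cite[Theorem 4.4]{LT}, increasing the absolute values of the coefficients of the $\xi_i$ cannot decrease this expectation. So $\E\mathrm{osc}(\epsilon)\le2\E\mathrm{osc}(z-\mu)$. Given $(\X,a)$, the vectors $z$ and $2\mu-z$ have the same law. Hence $\E\mathrm{osc}(\mu)$ and $\E\mathrm{osc}(z-\mu)$ are each at most $\E\mathrm{osc}(z)$, and
\[
\E\mathrm{osc}(\yo)\le3\E\mathrm{osc}(z).
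\]

Condition on $(\X,z)$, which is independent of $a$. By Jensen's inequality, the expectation of $\mathrm{osc}(z)$ is at most $\sqrt{\pi/2}$ times its value when $a$ is replaced by a standard Gaussian vector $g$. For either method the projections are nested, so $g^TM_\ell z$ has independent increments across stages. Let $V_b$ be the increase of $\|M_\ell z\|^2$ from the first to the last stage of a block, where $b$ runs over blocks and methods. Then $\sum_bV_b\le2\|z\|^2$. Doob's $L^4$ inequality gives
\[
\E[\mathrm{osc}(z)\mid\X,z]\le C\Big(\sum_bV_b^2\Big)^{1/4}\le C\big(\|z\|^2\max_bV_b\big)^{1/4}.
\]
By the choice of blocks and Lemma~\ref{lem:conc}, $\E\max_bV_b\le\theta n+o(n)$. H\"older's inequality now yields
\[
\limsup_n n^{-1/2}\E\max_\ell|S_\ell-S_{\ell^-}|\le C\theta^{1/4}.
\]
Within a block, $t_k$ and $t_ks_{k,\mathrm C}^2$ vary by at most $\theta$, so $\rho_k^2$ varies by at most $C\theta$. By uniform continuity of $W$, $\max_\ell|S^W_\ell-S^W_{\ell^-}|$ tends to zero in probability as $\theta\to0$, uniformly in $n$. For fixed $\theta$, the proof of Theorem~\ref{thm:main} gives the Gaussian approximation at the boundedly many analyses $\ell^-$. Letting $\theta\to0$ proves $\dbl(S/\sqrt n,S^W)\to0$. In particular, $\max_\ell|S_\ell|=O_P(\sqrt n)$.

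It remains to studentize. For either method, $\tr M_\ell$, $a^TM_\ell a$ and $\|M_\ell\yo\|^2$ are nondecreasing across stages. Their means vary by at most $\theta n$ within a block; for the first two, this is because each participant adds at most one to the trace. Apply Lemma~\ref{lem:conc} at the ends of the blocks and let $\theta\to0$. All three quantities are then within $o_P(n)$ of their means, simultaneously for all $\ell$. Since $\RSS_\ell=\|M_\ell\yo\|^2-S_\ell^2/(a^TM_\ell a)$, we conclude that
\[
\RSS_\ell=nt_\ell s_\ell^2+o_P(n),\qquad Z_\ell=S_\ell/(nt_\ell s_\ell^2)^{1/2}+o_P(1),
\]
simultaneously for all $\ell$. As $t_\ell s_\ell^2\ge c$, both assertions follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bound}]
Let $r_k$ equal $1$ or $\rho_k$ according to the method used at stage $k$. Pass to a subsequence on which $(t_k,r_k)_{k\le K}$ converges, and use the same symbols for the limits. By Theorem~\ref{thm:sheet}, $\hat r_k\to r_k$ in probability. The statistics $Z_{\ell(k)}$ converge jointly to $U_k=W(t_k,r_k^2)/(r_k\sqrt{t_k})$, whose covariance is that of Procedure~\ref{proc} with $r$ in place of $\hat r$.

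This covariance is nonsingular. Indeed, $U_k$ includes the increment of $W$ over $(t_{k-1},t_k]\times[0,r_k^2]$, with $t_0=0$, and this increment is independent of the sheet up to time $t_{k-1}$. The probability that defines the $k$th critical value is therefore jointly continuous in all its arguments. As a function of that critical value, it decreases strictly from $1-\sum_{j<k}\alpha_j>\alpha_k$ to zero. By induction on $k$, $\hat u_k$ converges in probability to the critical value $u_k$ computed from $U$. The probability that some interval misses $\Delta^*$ thus tends to $P(|U_k|\ge u_k\text{ for some }k)=\alpha$. The limit does not depend on the subsequence.
\end{proof}

\section{Sufficient Conditions and Examples}

\begin{proof}[Proof of Lemma~\ref{lem:scope}]
It suffices to consider any sequence of analyses, with sample sizes $m\ge cn$. Put $\phi_j=\tau_j^2\ind\{|\tau_j|>B\}$. If $\sum_i(v_i)_j^2\le C$ for all $j$, then exchangeability bounds the expectation in Assumption~\ref{as:lev}(ii) by $C\E\phi_1$, and that assumption follows. Rows with $M_{ii}\ge1/2$ contribute at most $2$ to this sum.

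For ANOVA and in case (b), $M_{ii}\in\{0\}\cup[1/2,1]$. This gives both parts of Assumption~\ref{as:lev}. In case (b), $e_1=0$. For ANOVA, $e_1$ is $\mu_1$ minus the mean of the other $\mu_i$, so its square is uniformly integrable.

In case (a), discard redundant coordinates so that $\E w_1w_1^T$ is nonsingular. At most $2(p+1)$ of the first $m$ rows have $M_{ii}<1/2$. Hence $\sum_i(v_i)_j^2\le2p+4$ and
\[
\sum_iM_{ii}e_i^2=\sum_i(v_i^T\mu)^2\le(2p+4)\|\mu\|^2 .
\]
Finite second moments give $\max_{i\le m}(1-M_{ii})=o_P(1)$ and $\max_i|\mu_i|=o_P(\sqrt n)$. This proves Assumption~\ref{as:lev}(i). Since $|(M\mu)_i|\le|\mu_i|+(1-M_{ii})^{1/2}\|\mu\|$, it also gives $\max_i|e_i|=o_P(\sqrt n)$. Thus $m^{-1}\sum_iM_{ii}e_i^2\ind\{|e_i|>\theta\sqrt n\}$ is uniformly integrable and equals zero with probability tending to one. This proves Assumption~\ref{as:lind}(ii).

In case (c), let $\mathcal E$ be the eigenvalue event and $G=\sum_{i=2}^mw_iw_i^T$. Both are independent of participant $1$. On $\mathcal E$ we have $p+1\le n$ and $G\succeq cnI$. The Sherman--Morrison formula gives
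\[
M_{11}^{-1}=1+w_1^TG^{-1}w_1,\qquad M_{1j}=-M_{11}w_1^TG^{-1}w_j\quad(2\le j\le m),\qquad e_1=\mu_1-w_1^T\hat\beta,
\]
where $\hat\beta=G^{-1}\sum_{i=2}^mw_i\mu_i$. Averaging over $w_1$ gives $\E[M_{11}^{-1};\mathcal E]\le C$, which proves Assumption~\ref{as:lev}(i). Since $cn\|\hat\beta\|^2\le\sum_{i\ge2}\mu_i^2$, we also have $\E[e_1^4;\mathcal E]\le C$. For $j\ge2$, the average of $(v_1)_j^2$ over $w_1$ is at most $\|G^{-1}w_j\|^2\le1/(cn)$. So $\mathcal E$ contributes $o(1)$ to Assumption~\ref{as:lind}(ii) and at most $C\E\phi_1$ to Assumption~\ref{as:lev}(ii). By the Cauchy--Schwarz inequality, its complement contributes at most $\E[\|\mu\|^2+\|\tau\|^2;\mathcal E^c]=o(1)$ to each.

We now verify the eigenvalue condition. Under the moment conditions in (c), Oliveira \cite{Oliveira} proves that the sample second moment matrix of $m$ copies of $w_1$ has least eigenvalue at least $1-C'\{(p+1+\log(2/\gamma))/m\}^{1/2}$ with probability at least $1-\gamma$. Here $C'$ depends only on the fourth moment constant. Take $m=n_1-1$ and $\gamma=n^{-3}$.

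For Gaussian covariates, standardize $X$ and put $m=n_1-1$. Over these $m$ observations,
\[
\sum_i(b+u^Tx_i)^2=m(b+u^T\bar x)^2+\|\Xi u\|^2,
\]
where $\Xi$ is an $(m-1)\times p$ standard Gaussian matrix. Its least singular value is at least $\sqrt{m-1}-\sqrt p-t$ with probability at least $1-e^{-t^2/2}$ \cite[Theorem II.13]{DS}. Also $\|\bar x\|\le2$ outside an event of exponentially small probability, and then $b^2\le2(b+u^T\bar x)^2+8\|u\|^2$. Taking $t$ to be a small multiple of $\sqrt n$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For (a) and (b), let $J\sim\mathrm{Bernoulli}(1/2)$, $U\sim\mathcal N(0,I_{p-1})$, $\epsilon\sim\mathcal N(0,1)$ and $A$ be independent. Put $X=(J,JU)$ and $Y=AJ+\epsilon$. Then $\mu=0$, $\tau=J$ and $\Delta^*=1/2$. Assumptions~\ref{as:stages}--\ref{as:lind} and~\ref{as:lev}(ii) hold.

The ANCOVA projection splits as $M=M^{(0)}+M^{(1)}$ over the two groups defined by $J$. The part $M^{(0)}$ centers the group $J=0$. With $m=\sum_iJ_i$, the part $M^{(1)}$ has rank $f=(m-p)\vee0$. Given the groups, its range is a uniformly random $f$-dimensional subspace of the contrasts within the group $J=1$. So if $J_1=1$ and $f\ge1$,
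\begin{equation}\label{eq:beta}
M_{11}\sim(1-1/m)\,\mathrm{Beta}\big(f/2,(p-1)/2\big).
\end{equation}
This variable has mean $f/m$ and squared coefficient of variation at most $2/f$.

For (a), take $p=\lfloor n/2\rfloor$. Then $f/\sqrt n\Rightarrow(Z\vee0)/2$ and $P(0<f<\theta\sqrt n)\to P(0<Z<2\theta)$. On the event $\{f\ge\theta\sqrt n\}$, \eqref{eq:beta} shows that the probability of $M_{11}<\theta/\sqrt n$ tends to zero. If $f=0$ and $J_1=1$, then $M_{11}=0$. If $J_1=0$, then $M_{11}\in\{0\}\cup[1/2,1]$. Letting $\theta\to0$ proves the leverage claim. Next,
\[
\hat\Delta=\frac{a^TM^{(1)}a+a^TM\epsilon}{a^TMa}.
\]
Given $\X$, the form $a^TM^{(1)}a$ has mean $f$ and variance at most $2f$, so it equals $f+o_P(\sqrt n)$. We have $a^TMa/n\to1/2$ in probability. Given $(\X,a)$, the law of $a^TM\epsilon$ is $\mathcal N(0,a^TMa)$. The stated limit follows. It is not Gaussian, because by Cram\'er's theorem independent summands of a Gaussian variable must be Gaussian.

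For (b), $f\ge n/5$ outside an event of exponentially small probability. Then \eqref{eq:beta} gives Assumption~\ref{as:lev}(i). Up to an exponentially small error, $\delta=\E f/\E\tr M=(n/2-p)/(n-p-1)$, which is the claim.

For (c), let $X=n$ with probability $1/n$, and let $X$ be a random sign otherwise. Put $Y=X\ind\{|X|=1\}$. With probability tending to $e^{-1}$, no $x_i$ equals $n$. In that case $My=0$ and $\hat\Delta=0$. On the complementary event, $\sum_i(x_i-\bar x)^2\ge cn^2$ unless all the $x_i$ equal $n$, while $\sum_i(x_i-\bar x)y_i=O_P(n)$ and $n\bar y^2=O_P(1)$. Hence $\|y-My\|=O_P(1)$ there. Since $a$ is independent of $(\X,y)$, it follows that $\sqrt n\hat\Delta=a^Ty/\sqrt n+o_P(1)$ on this event. Given $\X$, the last variable is asymptotically standard Gaussian.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
Write $t_k$ for the limits. Put $t_0=r_0=0$, $t_{K+1}=2$ and $r_{K+1}=1$. For $1\le g\le K+1$, let $m_g=(t_{g-1}+t_g)/2$. Choose $\pi>0$ with $2(K+1)\pi\le\kappa\wedge(t_1/2)$. Then choose $0<\pi'\le\pi$ so that $(\pi+\pi')t_{g-1}<\pi m_g$ for all $g$.

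The covariate vector has $K+1$ blocks, and block $g$ has length $p_g=\lfloor n\pi m_g\rfloor$. For each $g$ there are two types of participant, whose covariates vanish outside block $g$.
\begin{itemize}
\item Type $(g,1)$ has probability $\pi$. Block $g$ is standard Gaussian, and $Y=0$.
\item Type $(g,2)$ has probability $\pi'$. Block $g$ is $\lambda_n>0$ times a standard Gaussian vector, and $Y$ is $\{(r_g^2-r_{g-1}^2)/\pi'\}^{1/2}$ times an independent random sign.
\end{itemize}
All other participants have $X=0$ and $Y=0$. Take $A$ independent of everything else. Then $Y$ is uniformly bounded, $\Var Y=1$, $\mu=\tau=0$ and $p\le\{\kappa\wedge(t_1/2)\}n$. Assumptions~\ref{as:stages}--\ref{as:lind} follow.

Because of the random signs, $\E\|My\|^2=\E\sum_iM_{ii}y_i^2$. Omitting the intercept changes $M$ by a projection of rank at most one, and so changes this expectation by $O(1)$. Without the intercept, the regression separates over $g$. Consider stage $k$.

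If $k<g$, then with probability tending to one fewer than $p_g$ participants use block $g$. Their covariates are almost surely linearly independent, so they all have $M_{ii}=0$. If $k\ge g$, then with probability tending to one the participants of type $(g,1)$ span block $g$. On that event, for fixed $n$, the leverage of each participant of type $(g,2)$ tends to zero as $\lambda_n\to0$. By dominated convergence, we can choose $\lambda_n$ so small that the expected sum of these leverages on that event is at most one, for all $k$ and $g$. Therefore
\[
\rho_k^2=s_{k,\mathrm C}^2\to\sum_{g\le k}(r_g^2-r_{g-1}^2)=r_k^2 .
\]
Since $r_1>0$, the condition $s_{1,\mathrm C}\ge c$ also holds for large $n$.
\end{proof}

\end{document}
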